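# On the Cost of the Safeguards in Lin's Multiplicative Update for Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative updates are a standard tool for non-negative matrix factorization (NMF). Lin made their limit points stationary by introducing two small constants: σ lets a variable leave zero, and δ keeps denominators positive. We determine how the number of iterations depends on these constants. We consider the least-squares loss, $0<\sigma\le\delta\le1$, and runs of any dimension with bounded data, bounded factors, and at most $1/\sigma$ components. In the worst case, meeting the optimality conditions entrywise to a fixed small tolerance takes $\Theta(\delta^{-1}\log^2(2\delta/\sigma))$ iterations. The lower bound holds on open sets of positive matrices and starting points. For the analogous update on general smooth bound-constrained problems, with $\delta=1$, we also find the sharp dependence on a small tolerance ε, namely $\Theta(\epsilon^{-4}\log^2(1+\epsilon/\sqrt\sigma))$.

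## 1 Introduction

NMF approximates a non-negative $n\times m$ matrix $V$ by a product of non-negative factors $W\in R^{n\times r}$ and $H\in R^{r\times m}$. With the least-squares loss, the problem is

$$\min_{W\ge0,\ H\ge0}\quad f(W,H)\equiv\tfrac12\|V-WH\|_F^2. \tag{1}$$

The best known method for (1) is the multiplicative update of Lee and Seung (2001). Lin (2007) inserted two positive constants σ and δ into its step size and proved that every limit point is then stationary. He also proposed using this device for other bound-constrained problems. His theorem holds for arbitrarily small constants, so it does not tell us what is lost by making them small.

Later analyses do not answer this question. Gillis and Glineur (2012) and Takahashi and Hibi (2014) keep all variables above a positive bound, which changes the feasible set. Zhao and Tan (2018) prove asymptotic stationarity for regularized problems. General iteration bounds for block majorization methods (Lyu and Li, 2025) grow polynomially with the curvature of the auxiliary function, which in Lin's method can be of order $1/\sigma$ or more. On the negative side, Chen et al. (2024) show that related Bregman methods without safeguards can stay near a non-stationary point for arbitrarily long. We know of no lower bound that determines the cost of Lin's constants.

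We prove that for $\sigma\le\delta\le1$, bounded runs with $r\le1/\sigma$, and a fixed small entrywise tolerance, the worst-case number of iterations is

$$\Theta\!\left(\frac1\delta\log^2\frac{2\delta}{\sigma}\right).$$

A direct use of Lin's proof gives $O(1/\sigma)$. That estimate is therefore sharp when $\sigma=\delta$. For fixed δ it can be improved to $O(\log^2(1/\sigma))$, and no further.

The hard part is the lower bound, because the slow behavior must be produced by the objective (1) with a matrix of bounded norm. Section 2 states the algorithm and explains the obstacles. Section 3 proves the upper bound. Sections 4-5 construct and analyze the slow instances, whose dimensions grow as the constants decrease. Section 6 treats general bound-constrained problems, and Section 7 lists what remains open.

## 2 The Modified Update and Its Complexity Issues

For a variable $x$ with partial derivative $g$, define its *lifted value* by

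$$\bar x\equiv\begin{cases}x&\text{if } g\ge0,\\ \max(x,\sigma)&\text{if } g<0.\end{cases}$$

We study Algorithm 2 in the technical report version of Lin (2007), which does not normalize the factors. Statement numbers quoted below refer to that version.

**Algorithm 1** Lin's update for (1)

Given $W^1\ge0$ and $H^1\ge0$, compute for $k=1,2,\ldots$

$$H^{k+1}_{bj}=H^k_{bj}-\frac{\bar H^k_{bj}}{((W^k)^TW^k\bar H^k)_{bj}+\delta}\,\nabla_Hf(W^k,H^k)_{bj},$$

$$W^{k+1}_{ia}=W^k_{ia}-\frac{\bar W^k_{ia}}{(\bar W^kH^{k+1}(H^{k+1})^T)_{ia}+\delta}\,\nabla_Wf(W^k,H^{k+1})_{ia}.$$

Here $\nabla_Hf=W^T(WH-V)$ and $\nabla_Wf=(WH-V)H^T$. Each line lifts according to the gradient that it uses. We call the fractions *step sizes* and $(W^k,H^{k+1})$ a *half iterate*.

**Theorem 1 (Lin, 2007, Theorems 2-3 and Lemma 1)** *The iterates are non-negative. If $\alpha_{bj}$ and $g_{bj}$ are the step sizes and derivatives in an update of $H$, then*

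$$\|W^k(H^{k+1}-H^k)\|_F^2\le\sum_{b,j}\alpha_{bj}g_{bj}^2\le2\big(f(W^k,H^k)-f(W^k,H^{k+1})\big).$$

*The corresponding inequalities hold for $W$.*

The second inequality combines Lin's equations (28) and (31). The proofs also apply when $\sigma=0$.

From now on $0<\sigma\le\delta\le1$ and $0<\epsilon\le1$. A point $\mathbf x\ge0$ is *ε-stationary* if

$$\nabla f(\mathbf x)_i\ge-\epsilon\quad\text{and}\quad\min(x_i,1)\,\nabla f(\mathbf x)_i\le\epsilon,\qquad\forall i. \tag{2}$$

With $\epsilon=0$, these are the Karush-Kuhn-Tucker conditions.

Condition (2) depends on scale, so we fix $R\ge1$. The first $N$ iterates form an *R-bounded run* if

1. $\|V\|_F\le R$ and $\|V-W^1H^1\|_F\le R$;
2. all columns of $W^k$ and rows of $H^k$, $k\le N$, have Euclidean norm at most $R$;
3. $r\le1/\sigma$.

The last condition says that lifting adds at most one to any column sum of $H$ or row sum of $W$. Let $N_R(\epsilon,\sigma,\delta)$ be the supremum, over $R$-bounded runs of all dimensions, of the number of iterates that are not ε-stationary.

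A variable with a fixed negative derivative needs about $\log(1/\sigma)$ steps to grow from σ to a constant. There are two obstacles to a larger lower bound:

1. Once the variable has grown, $f$ has dropped by a constant, and this can happen only a bounded number of times. Almost every violation of (2) must therefore disappear before the algorithm profits from it, and another must take its place.
2. The parts of the instance that produce later violations must wait undisturbed, although the safeguard revives every zero whose derivative is negative.

## 3 An Upper Bound on the Number of Iterations

If a negative derivative persists, its variable grows geometrically. If it does not persist, some variables have moved. In both cases $f$ decreases. We state this argument in a form that also covers Section 6.

**Theorem 2** *Let $\mathbf x^1,\ldots,\mathbf x^N\ge0$ satisfy $x_i^{t+1}=x_i^t-\alpha_i^tg_i^t$ and $f(\mathbf x^1)-f(\mathbf x^N)\le F$. Put $D_t\equiv f(\mathbf x^t)-f(\mathbf x^{t+1})$, and lift $x_i^t$ according to $g_i^t$. Assume that for some $\lambda\in(0,1]$, all $i$, and all $k\le t<N$,*

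$$\alpha_i^t\ge\lambda\min(\bar x_i^t,1),\qquad D_t\ge\tfrac12\alpha_i^t(g_i^t)^2,\qquad|g_i^t-\nabla f(\mathbf x^k)_i|\le\sum_{s=k}^t\sqrt{\frac{D_s}{\lambda\delta}}. \tag{3}$$

*Then the number of iterates that are not ε-stationary is at most*

$$C(\lambda,F)\,\frac{\log^2(1+\epsilon\sqrt{\delta/\sigma})}{\delta\epsilon^4}. \tag{4}$$

Proof. Let $q\equiv\epsilon\sqrt{\delta/\sigma}$, and suppose that index $i$ violates (2) at $\mathbf x^k$, $k<N$. Either $D_k>\lambda\delta\epsilon^2/4$, or $g_i^k$ has the sign of $\nabla f(\mathbf x^k)_i$ and at least half its magnitude. By (3), a violation of the first inequality in (2) thus gives $D_k\ge\lambda\sigma\epsilon^2/8$. A violation of the second gives $D_k\ge\lambda\delta\epsilon^2/8$.

Case 1: $q\le1$. The count is at most $1+8F/(\lambda\sigma\epsilon^2)$. Since $1/(\sigma\epsilon^2)=q^2/(\delta\epsilon^4)$, we obtain (4).

Case 2: $q>1$. Define

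$$T\equiv\left\lceil\frac{8\log(2q^2)}{\lambda\epsilon}\right\rceil,\qquad\mu\equiv\frac{\lambda\delta\epsilon^2}{16T^2}.$$

We claim that each violating index $k\le N-2T$ starts an interval on which $D_t$ has average at least μ. For the second type of violation, one step suffices. For the first type, take the interval $k,\ldots,k+2T-1$.

If $\sum\sqrt{D_t/(\lambda\delta)}>\epsilon/2$ on this interval, the Cauchy-Schwarz inequality gives $\sum D_t\ge2T\mu$. Otherwise $g_i^t\le-\epsilon/2$ throughout. Then $x_i$ increases, and while $x_i<1$ each step multiplies $x_i+\sigma$ by at least $1+\lambda\epsilon/4$. After $T$ steps, $x_i\ge\sigma q^2=\delta\epsilon^2$. Each of the remaining $T$ steps has $D_t\ge\lambda\delta\epsilon^4/8\ge2\mu$, and the claim follows.

Repeatedly start such an interval at the first violating index not yet covered. The intervals are disjoint, so their total length is at most $F/\mu$. The count is at most $F/\mu+2T\le(F+1)/\mu$, which gives (4). □

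**Theorem 3** *$N_R(\epsilon,\sigma,\delta)$ is bounded by (4), with a constant depending only on $R$.*

Proof. By Theorem 1, $\|WH-V\|_F\le R$ and $\|WH\|_F\le2R$ at all iterates and half iterates. Each denominator lies between δ and $R(2R+\sigma rR)+\delta\le4R^2$. Hence each step size lies between $\bar x/(4R^2)$ and $R/\delta$.

Theorem 1 then shows that a half step changes $WH$ by at most $\sqrt{2D_t}$ and the updated factor by at most $\sqrt{2RD_t/\delta}$, both in Frobenius norm. A partial derivative is an inner product of a row or column of a factor with one of $WH-V$. It therefore changes by at most $3R^{3/2}\sqrt{D_t/\delta}$ in a half step. Thus (3) holds with $\lambda=1/(36R^3)$, and we take $F=R^2/2$. □

## 4 A Matching Lower Bound: The Instance

Our matrix is diagonal except for one $3\times3$ block. Two components stay near a stationary factorization of this block. Each remaining component, called a *switch*, waits near a saddle point and then moves to fit one diagonal entry. During this move one of its derivatives becomes negative and then positive again. We time the switches so that the negative periods leave no gap. Successive escapes from saddle points were used in a different way by Du et al. (2017) to slow down gradient descent.

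Let $\ell\equiv1+\log(\delta/\sigma)$ and $\omega\equiv10^{-7}$. Choose positive absolute constants $\rho,\beta,\gamma,\nu$ in this order, each sufficiently small in terms of those before it. Until Theorem 8, the symbols $c$, $C$, and $O(\cdot)$ denote positive absolute constants independent of these four. Fix an integer $K$ with $1\le K\le\nu\ell/\delta$, and put

$$\eta\equiv\frac{\gamma}{\beta\ell},\qquad v\equiv\sqrt{\eta\delta}.$$

Since $\sigma=\delta e^{1-\ell}$, we have

$$\eta\le\gamma/\beta,\qquad\delta/\ell\le\nu,\qquad K\sigma\le\nu,\qquad Kv^2\le\nu. \tag{5}$$

Define

$$A\equiv\begin{bmatrix}1&0\\1&1\\0&1\end{bmatrix},\quad S\equiv\begin{bmatrix}-1&1&0\\1&-1&1\\0&1&-1\end{bmatrix},\quad Q\equiv\operatorname{diag}(5,16,15),\quad B\equiv Q^{-1}AA^T-\gamma QS.$$

Then $B\ge0$. The matrix $SA$ equals one where $A$ is zero, and vanishes elsewhere. Hence $(Q^{-1}A,A^T)$ is a stationary factorization of $B$, with gradients $\gamma QSA$ and $\gamma(SA)^T$.

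We take $n=m=K+3$ and $r=K+2$. The data and iterates will have the form

$$V=\begin{bmatrix}B&0\\0&vI\end{bmatrix},\qquad W=\begin{bmatrix}W_0&P\\0&\operatorname{diag}(\mathbf z)\end{bmatrix},\qquad H=\begin{bmatrix}H_0&0\\\boldsymbol\xi\mathbf e_2^T&v\operatorname{diag}(\mathbf u)\end{bmatrix}. \tag{6}$$

Here $\mathbf e_2=(0,1,0)^T$, and $W_0$ and $H_0^T$ have the zero pattern of $A$. Let $\mathbf y\in R^8$ collect their other entries, and let $\mathbf y^*$ correspond to $(Q^{-1}A,A^T)$. Switch $b$ consists of the $b$th column $\mathbf p$ of $P$ and the numbers $z_b,u_b,\xi_b$. We omit $b$ when discussing one switch.

First consider a switch in isolation. That is, apply Algorithm 1 to the data $(0,0,0,v)^T$ with factors $\mathbf w=(\mathbf p,z)$ and $h=vu$. Marking new values by $+$, we have

$$u^+=u+\theta(\hat u-u),\qquad\hat u\equiv\frac z{\|\mathbf w\|^2},\qquad\theta\equiv\frac{\|\mathbf w\|^2\bar h}{\|\mathbf w\|^2\bar h+\delta}, \tag{7}$$

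$$\frac1{p_i^+}=\frac1{p_i}+\eta(u^+)^2,\qquad z^+=z+\frac{\eta\bar zu^+(1-zu^+)}{1+\eta\bar z(u^+)^2}. \tag{8}$$

We attach a *clock* τ, with $\tau^+=\tau+\eta(u^+)^2$. Let $(a_1,a_2,a_3)\equiv(1,3,9)$. The *reference orbit* follows (7)-(8) from

$$p_i=1/a_i,\qquad z=z^0\in(0,1/20),\qquad u=\hat u,\qquad\tau=0$$

at time $t=0$. Let $t_1$ be its first time with $z\ge1/10$.

In the full problem the switches will be slightly perturbed. Call a sequence *admissible* if it equals the reference orbit for $t\le t_1$, and afterwards follows (7) and

$$\frac1{p_i^+}=\frac{1+\zeta_i}{p_i}+\frac{\eta(u^+)^2}{1+\zeta_i'},\qquad z^+=z\,\frac{1+\eta u^+}{1+\eta z(u^+)^2+\zeta_0}. \tag{9}$$

The errors may depend on time and must satisfy

$$\zeta_0\ge0,\qquad0\le\zeta_i'\le\rho,\qquad\sum_t\big(\zeta_0+|\zeta_1|+|\zeta_2|+|\zeta_3|\big)\le\rho. \tag{10}$$

The next theorem shows that a switch can wait arbitrarily long, after which its clock runs at a speed comparable to η.

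**Theorem 4** *The time $t_1$ is finite and tends to infinity as $z^0\to0$. Every admissible sequence satisfies*

$$p_i=\frac{1+O(\rho)}{a_i+\tau},\qquad0<z\le3,\qquad0<u\le20. \tag{11}$$

*Moreover, $\tau\le1/2$ for $t\le t_1$, while $z\ge1/20$ and $u\ge1/50$ for $t\ge t_1$. The reference orbit is admissible.*

Proof. Since $\bar h/\delta\ge\sqrt\eta\,u$,

$$\theta\ge c\sqrt\eta\,u\quad\text{whenever }\|\mathbf w\|\ge1/20\text{ and }u\le20. \tag{12}$$

We begin with $t<t_1$, where $p_i=1/(a_i+\tau)$. Initially $\tau\le4z$ and $u\le2z$. If these inequalities hold at time $t$, then $1/2\le\|\mathbf w\|^2\le5/4$. Thus $u^+\le2z$, and (8) gives

$$\tfrac12\eta zu^+\le z^+-z\le\eta u^+\le2\eta z. \tag{13}$$

Hence $\tau^+-\tau\le4(z^+-z)$, and both inequalities persist. Also $u\ge z^0/2$ throughout, because $\hat u\ge z/2$. Now (13) proves both claims about $t_1$, and gives $z\le1/8$, $u\le1/4$, and $\tau\le1/2$ up to that time.

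Suppose that $u<1/50$ at time $t_1$. At the times $t<t_1$ with $z\ge1/20$, we have $\hat u\ge1/25$. By (7), $u<1/50$ at all these times, since otherwise it would stay at least $1/50$. Thus $u^+-u\ge c\sqrt\eta\,u$ by (12), and (13) yields

$$z^+-z\le C\sqrt\eta\,(u^+-u).$$

Summing over these times gives $1/40\le C\sqrt\eta$, which is false for small η.

Next consider $t\ge t_1$. Solving the linear recursion for $1/p_i$ and using (10) proves the first part of (11). The inequality $zu\le1$ is preserved by (7), since $z\hat u\le1$, and also by (9). It follows that $z^+\ge z/(1+\zeta_0)$. Therefore $z\ge e^{-\rho}/10\ge1/20$ and $u\le20$.

Assume that $z\le3$ up to some time. Until then $\hat u\ge z/(2+z^2)\ge1/50$, so $u,u^+\ge1/50$ and $\theta\ge c\sqrt\eta$. The total decrease of $z$ and the total increase of each $p_i$ are $O(\rho)$. These bounded variables thus have total variation at most $C$. So does $\hat u$, which is a Lipschitz function of them. The lag $d\equiv|\hat u-u|$ satisfies

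$$d^+\le(1-c\sqrt\eta)\,d+|\hat u^+-\hat u|,$$

so $\sum d\le C/\sqrt\eta$. From (9),

$$z^+-z\le\eta zu^+(1-zu^+)=\|\mathbf p\|^2(\tau^+-\tau)+\eta u^+\|\mathbf w\|^2(\hat u-u^+).$$

The first terms on the right sum to at most $(1+O(\rho+\eta))\sum_i1/a_i\le2$. The second terms sum to at most $C\eta\sum d\le C\sqrt\eta$. The next value of $z$ is therefore at most $1/8+2+C\sqrt\eta<3$, which completes the induction.

Finally, when $z\ge1/20\ge\sigma$, (8) is (9) with zero errors. By induction the reference orbit is admissible. □

We can now specify the starting point. Let $t_2>t_1$ be the first time at which the reference clock exceeds $1-\omega$. Its value then is at most 1, since $400\eta\le\omega$. Put

$$L\equiv\lfloor1/(800\eta)\rfloor,\qquad N\equiv KL,$$

and choose $z^0$ so small that $t_1\ge N$. Start with $\mathbf y=\mathbf y^*$ and $\boldsymbol\xi=0$. Give switch $b$ the values of the reference orbit at time $t_2+(2-b)L$.

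The *history* of a switch is the reference orbit up to this starting time, followed by the values produced by Algorithm 1 on the full problem. Iterate $k$ corresponds to time $t_2+(2-b)L+k-1$ in the history of switch $b$.

## 5 A Matching Lower Bound: The Iterates

We consider only the first $N$ iterates and the half iterates between them. Call such a point *regular* if

1. it has the form (6);
2. $\|\mathbf y-\mathbf y^*\|\le\rho\gamma$ and $\sum_b\xi_b\le\rho\gamma$;
3. every history is admissible up to the last completed iteration.

At a regular point each clock satisfies $\tau\le1+400\eta(K+1)L\le2K$. Together with (5) and (11), this implies

$$p_i\ge c/K\ge\sigma,\qquad\delta\tau\le\ell. \tag{14}$$

In particular, lifting changes neither $P$ nor $\mathbf y$. We first compute the relevant derivatives.

**Theorem 5** *At a regular point, every entry of $W$ or $H$ that (6) requires to be zero has a non-negative derivative. The derivative with respect to ξ is*

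$$g=\frac{16\gamma}{3+\tau}\big(\phi(\tau)+O(\rho)\big)+z^2\xi,\qquad\phi(\tau)\equiv\frac{(\tau-1)(\tau-9)}{4(\tau+1)(\tau+9)}. \tag{15}$$

Proof. The leading $3\times3$ block of $WH-V$ is

$$G\equiv W_0H_0+P\boldsymbol\xi\mathbf e_2^T-B=\gamma(QS+O(\rho)).$$

By the sign pattern of $SA$, the four zeros in $W_0$ and $H_0$ have positive derivatives.

Outside this block, only diagonal entries of $WH-V$ can be negative. The derivative of a zero in row $3+b$ of $W$ is the inner product of row $3+b$ of $WH-V$ with a row of $H$ that vanishes in column $3+b$. It is therefore non-negative. The derivative of a zero in column $3+b$ of $H$ is $vu_b$ times the inner product of two columns of $W$, one of which is column $2+b$. It is positive because $P>0$.

It remains to consider the first three entries in row $2+b$ of $H$. Their derivatives form the vector $\mathbf p^TG+z^2\xi\mathbf e_2^T$. With $\pi_i\equiv Q_{ii}/(a_i+\tau)$, (11) gives

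$$\mathbf p^TG=\gamma\,(\pi_2-\pi_1,\ \ \pi_1-\pi_2+\pi_3,\ \ \pi_2-\pi_3)+O(\rho\gamma\pi_2).$$

Both $\pi_1/\pi_2$ and $\pi_3/\pi_2$ are at most $15/16$, so the first and third entries are positive. For the second,

$$\frac{\pi_1-\pi_2+\pi_3}{\pi_2}=\frac14-\frac{5\tau}{(\tau+1)(\tau+9)}=\phi(\tau).\qquad\square$$

The derivative (15) can thus be negative only while the clock passes from about 1 to about 9. This period is too short for ξ to become significant.

**Theorem 6** *If the first $k$ iterates are regular, then each switch satisfies*

$$\max_{j\le k+1}\xi^j\le\frac{C\beta\delta}{\ell^2},\qquad\sum_{j\le k}(\bar\xi^j+\xi^{j+1})\le\frac{C\beta\delta}{\gamma\ell}. \tag{16}$$

Proof. The denominator in the update of ξ is

$$\mathbf p^T(W_0H_0\mathbf e_2+P\bar{\boldsymbol\xi})+z^2\bar\xi+\delta. \tag{17}$$

The vector in parentheses has entries in $[c,C]$, because $\sum_b\bar\xi_b\le\rho\gamma+K\sigma$. The clock passes through three ranges.

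Case 1: $\tau\le1-\omega$. Then $g>0$, so ξ remains zero.

Case 2: $1-\omega<\tau<10$. By Theorem 4 this case lasts at most $C/\eta$ iterations. Here (17) is at least $c$ and $g\ge-C\gamma$. Since $\bar\xi\le\xi+\sigma$, we get $\xi^++\sigma\le(1+C\gamma)(\xi+\sigma)$. As β is small,

$$\xi\le\sigma(e^{C\beta\ell}-1)\le C\beta\delta\ell e^{-\ell/2}\le C\beta\delta/\ell^2.$$

Case 3: $\tau\ge10$. Now $g\ge c\gamma/\tau+z^2\xi$. By (14), the denominator is at most $C\ell/\tau+z^2\xi$. Hence $\xi^+\le(1-c\gamma/\ell)\xi$.

The first bound follows. Since $1/\eta\le\ell/\gamma$, the sum of the values of ξ is at most $C\ell/\gamma$ times their maximum. Lifting occurs only in Case 2. It adds at most $C\sigma/\eta\le C\beta\delta/(\gamma\ell)$ to the sum. □

**Theorem 7** *The first $N$ iterates, and the half iterates between them, are regular.*

Proof. The starting point is regular. Assume regularity up to iterate $k<N$. Summing (16) over the switches gives

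$$\sum_{j\le k}\sum_b(\bar\xi_b^j+\xi_b^{j+1})\le C\nu/\gamma. \tag{18}$$

By Theorem 5, the required zeros have lifted value zero at a regular point, so they stay zero in the next half step.

Let Φ be the update of $\mathbf y$ for the data $B$ alone, without lifting. The switches affect the update of $H_0$ only through $P\boldsymbol\xi$ and $P\bar{\boldsymbol\xi}$, and that of $W_0$ only through $P\boldsymbol\xi$. The denominators involved are at least $c$. Thus, for $j<k$,

$$\mathbf y^{j+1}=\Phi(\mathbf y^j)+O\Big(\sum_b(\bar\xi_b^j+\xi_b^{j+1})\Big). \tag{19}$$

Lemma 1 in Appendix A and (18) give $\|\mathbf y^k-\mathbf y^*\|\le C\nu/\gamma$. The next change in $H_0$ is then also $O(\nu/\gamma)$. We take ν much smaller than $\rho\gamma^2$, so that $(W^k,H^{k+1})$ is regular. Consequently (19) also holds for $j=k$, and iterate $k+1$ meets the first two conditions of regularity.

For the third, note that $u$ follows (7) exactly. If $\xi^+=0$, then $\mathbf p$ and $z$ follow (8). This covers all steps taken before time $t_2$. From time $t_1$ on we have $z\ge\sigma$, and Algorithm 1 gives

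$$p_i^+=p_i\,\frac{B_{i2}\xi^++\delta}{p_i(h^+)^2+(B_{i2}+G_{i2})\xi^++\delta},\qquad z^+=z\,\frac{vh^++\delta}{z(h^+)^2+z(\xi^+)^2+\delta},$$

where $G$ is evaluated at the half iterate. This is (9) with

$$\zeta_i=\frac{G_{i2}\xi^+}{B_{i2}\xi^++\delta},\qquad\zeta_i'=\frac{B_{i2}\xi^+}\delta,\qquad\zeta_0=\frac{z(\xi^+)^2}\delta.$$

Using $G=O(\gamma)$, (5), and (16), we find

$$\sum_t|\zeta_i|\le C\beta,\qquad0\le\zeta_i'\le C\beta,\qquad\sum_t\zeta_0\le C\nu/\gamma.$$

Hence (10) holds, and every history remains admissible. □

We now obtain the lower bound. In its statement, all constants are absolute.

**Theorem 8** *There are $\epsilon_0,c_0,\nu\in(0,1)$ with the following property. Let $0<\sigma\le\delta\le1$ and $\ell=1+\log(\delta/\sigma)$, and let $K$ be an integer with $1\le K\le\nu\ell/\delta$. Take $n=m=K+3$ and $r=K+2$. For a non-empty open set of positive triples $(V,W^1,H^1)$, the first $N\ge c_0K\ell$ iterates of Algorithm 1 form a 4-bounded run, and at each of them some entry of $\nabla_Hf$ is less than $-\epsilon_0$.*

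Proof. Consider the instance of Section 4. If $(b-1)L<k\le bL$, then switch $b$ is between $L$ and $2L$ steps past time $t_2$. Up to time $t_2$ its history is the reference orbit. Each later step adds between $\eta/2500$ and $400\eta$ to its clock. Therefore $1+\omega\le\tau\le2$, and (15) gives

$$g\le-c\omega\gamma+C\rho\gamma<-\epsilon_0$$

for a suitable absolute $\epsilon_0$. These ranges of $k$ cover $1,\ldots,N$, and $N=KL\ge c_0K\ell$.

By (5), $r\le3K\le1/\sigma$ and $\|V\|_F<1$. The initial squared residual is at most $C\gamma^2+CKv^2<1$. By regularity and (11), columns of $W$ have norm at most $\sqrt{11}$ and rows of $H$ have norm at most 2. The run is thus 4-bounded.

It remains to perturb the instance. Some care is needed, because lifting is discontinuous where a derivative is zero. We first observe that our proof remains valid if any variable with zero derivative is allowed to be lifted to $\max(x,\sigma)$. Such a variable does not move, so only its effect on other denominators matters.

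1. Entries of $P$ and $\mathbf y$ are at least σ. Lifting $z$ or $h$ affects no other non-zero entry.
2. The derivative of ξ can vanish only in Case 2 of Theorem 6. There we used only $\xi\le\bar\xi\le\xi+\sigma$.
3. Among the required zeros, only an entry $W_{3+b,a}$ can have zero derivative. This derivative is $z_b(HH^T)_{a,2+b}$. When it vanishes, so does the coefficient of $\bar W_{3+b,a}$ in the denominator of $z_b$.

Now suppose that non-negative instances converge to ours and all fail the conclusion. Pass to a subsequence on which every sign test in the first $N$ iterations has a fixed outcome. Since $\delta>0$, the iterates converge to a run of the kind just described. That run satisfies the norm and derivative bounds strictly, a contradiction. The conclusion therefore holds for all nearby non-negative instances, and these include an open set of positive ones. □

Combining the two bounds gives our main result.

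**Theorem 9** *Fix $R\ge4$ and $0<\epsilon\le\epsilon_0$. Uniformly over $0<\sigma\le\delta\le1$,*

$$N_R(\epsilon,\sigma,\delta)=\Theta\!\left(\frac1\delta\log^2\frac{2\delta}\sigma\right).$$

*The longest $R$-bounded run with no ε-stationary iterate has length of the same order.*

Proof. Theorem 3 gives the upper bound. If $\nu\ell/\delta\ge1$, apply Theorem 8 with $K=\lfloor\nu\ell/\delta\rfloor$. Otherwise $\ell^2/\delta<\nu^{-2}$, and one violating iterate suffices. For this, take $V=I_2$, $W^1=(1,0)^T$, and $H^1=0$. □

## 6 Other Bound-Constrained Problems

For general smooth objectives, the dependence of (4) on ε is also sharp. Consider minimizing $f$ over $\mathbf x\ge0$, under the normalization

$$\nabla f\text{ is 1-Lipschitz},\qquad\|\nabla f\|_\infty\le1,\qquad f(\mathbf x^1)-\inf f\le1. \tag{20}$$

We replace $W^TW$ in Lin's step size by the curvature bound $I$ and take $\delta=1$.

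**Algorithm 2** The update for a general objective

For $k=1,2,\ldots$

$$x_i^{k+1}=x_i^k-\frac{\bar x_i^k}{\bar x_i^k+1}\,\nabla f(\mathbf x^k)_i,\qquad\forall i.$$

By (20), the iterates stay non-negative. Our example uses a variable that drifts down a long gentle slope, as in the steepest descent example of Cartis et al. (2010). Here the drift also makes two other variables take turns violating (2).

**Theorem 10** *There are absolute constants $c,C,\epsilon_1>0$ such that the following holds for $0<\sigma\le1$ and $0<\epsilon\le\epsilon_1$. Put $N^*\equiv\epsilon^{-4}\log^2(1+\epsilon/\sqrt\sigma)$.*

1. *Under (20), at most $CN^*$ iterates of Algorithm 2 fail to be ε-stationary.*
2. *For some $C^\infty$ function of three variables and a positive start satisfying (20), no iterate with $k\le cN^*$ is ε-stationary.*

Proof. The step sizes lie between $\frac12\min(\bar x_i,1)$ and 1. By (20),

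$$D_k\ge\tfrac12\sum_i\alpha_i^k(g_i^k)^2\ge\tfrac12\|\mathbf x^{k+1}-\mathbf x^k\|^2.$$

Thus Theorem 2 applies with $\delta=1$ and $\lambda=1/2$, proving the first statement.

For the second, let $M\ge12$ be a large constant. In this proof we use the notation

$$a\equiv\max(\epsilon,\sqrt\sigma),\quad\ell\equiv1+\log\frac a{\sqrt\sigma},\quad Y\equiv\sigma e^\ell,\quad\Lambda\equiv Ma,\quad T\equiv\frac\ell{10\epsilon},\quad\mu\equiv\frac\Lambda T.$$

Since $\ell\le a/\sqrt\sigma$, we have $Y\ell\le3a^2$. In particular, $Y\le\min(3,\Lambda/4)$.

Fix a smooth non-decreasing χ with $\chi(x)=x$ for $x\le1/4$ and $\chi(x)=1/2$ for $x\ge1$. Fix also a smooth 1-periodic ψ with values in $[-2,400]$, equal to $-2$ on $[0,1/2]$ and to $400$ on the *plateau* $[0.6,0.9]$. Define

$$f(s,x_1,x_2)\equiv-\chi(\mu(s-1))+\epsilon\Lambda\sum_{i=1}^2\chi\Big(\frac{x_i}\Lambda\Big)\,\psi\Big(\frac s\Lambda+\frac i2\Big),$$

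and start at $(1,\sigma,\sigma)$. The second term and all first derivatives are $O(M\epsilon)$. The second derivatives are $O(M^2\epsilon^2+1/M)$. Choosing $M$ large and then $\epsilon_1$ small ensures (20) and $T\ge100$.

We show by induction that $x_1,x_2\le Y$ as long as $\mu(s-1)\le1/4$. Under these bounds,

$$\frac{\partial f}{\partial x_i}=\epsilon\,\psi\Big(\frac s\Lambda+\frac i2\Big),\qquad\Big|\frac{\partial f}{\partial s}+\mu\Big|\le\frac{C\epsilon Y}\Lambda\le\frac{C\mu}{M^2}\le\frac\mu2.$$

Hence $s$ increases by between $\mu/4$ and $2\mu$ per step. Each phase $s/\Lambda+i/2$ therefore spends at least $T/10$ steps crossing a full plateau, and at most $5T$ steps between plateaus.

Between plateaus, $\max(x_i,\sigma)$ grows by a factor of at most $(1+2\epsilon)^{5T}\le e^\ell$. On a plateau $x_i$ decreases, and a full crossing multiplies it by at most $(1-100\epsilon)^{T/10}\le e^{-\ell}$. So $x_i$ is at most σ at the end of each plateau and never exceeds $Y$.

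At every such iterate, one of the two phases lies in $[0,1/2]$ modulo 1. The corresponding derivative is $-2\epsilon$. The number of these iterates is at least

$$\frac1{8\mu^2}=\frac{\ell^2}{800M^2a^2\epsilon^2}\ge cN^*.\qquad\square$$

## 7 Discussion and Conclusions

For NMF itself, our lower bound concerns a fixed tolerance. We have not shown that the factor $\epsilon^{-4}$ in Theorem 3 is necessary for the objective (1). We also assume that the run is bounded, so we do not settle Lin's question about the existence of limit points. The range $\sigma>\delta$ and his two algorithms for the Kullback-Leibler divergence are not treated.

Within these limits, the results lead to two conclusions:

1. The two constants have very different worst-case costs. Lowering σ with δ fixed costs only a squared logarithm. Lowering both with their ratio fixed costs a factor proportional to $1/\delta$. Neither cost can be removed by a better analysis, even for positive data and starting points.
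2. On general smooth problems, the update has the $\epsilon^{-2}$ order of gradient descent, with a factor $1/\sigma$, once $\epsilon\le\sqrt\sigma$. For larger tolerances its worst case is $\epsilon^{-4}$, up to the logarithmic factor in Theorem 10.

## A A Stability Lemma

Recall that Φ is one iteration of Algorithm 1 for the data $B$, without lifting, acting on the eight entries $\mathbf y$.

**Lemma 1** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently small γ and all $0<\delta\le1$. If $\mathbf y^1=\mathbf y^*$, $\mathbf y^{j+1}=\Phi(\mathbf y^j)+\mathbf d^j$ for $j<k$, and $\sum_{j<k}\|\mathbf d^j\|\le c$, then*

$$\|\mathbf y^k-\mathbf y^*\|\le C\sum_{j<k}\|\mathbf d^j\|.$$

Proof. Let $E(\mathbf y)$ be $\frac12\|B-W_0H_0\|_F^2$ minus its value at $\mathbf y^*$. Then $\nabla E(\mathbf y^*)=0$. Rescaling the two components leaves $E$ unchanged. Near $\mathbf y^*$ we can therefore use smooth coordinates consisting of two scales and a point of the slice $(H_0)_{11}=(H_0)_{23}=1$.

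On this slice, the entries $(1,1)$, $(2,1)$, $(2,3)$, and $(3,3)$ of $W_0H_0$ are the four variables in $W_0$. The entries $(1,2)$ and $(3,2)$ then determine the remaining two variables by division. Thus the product map has an injective derivative at $\mathbf y^*$, and this derivative does not depend on γ.

The residual at $\mathbf y^*$ is $\gamma QS$. For small γ, the Hessian of $E$ on the slice is therefore at least $cI$. On a ball about $\mathbf y^*$ of absolute radius, it follows that

$$c\|\nabla E\|^2\le E\le C\|\nabla E\|^2. \tag{21}$$

In particular, $\sqrt E$ is Lipschitz there.

On a smaller ball all eight step sizes lie in $[c,C]$, uniformly in δ. The first half step changes $\nabla_{W_0}E$ by at most $C\|\nabla_{H_0}E\|$. Theorem 1 and (21) now give

$$E(\Phi(\mathbf y))\le E(\mathbf y)-c\|\nabla E(\mathbf y)\|^2,\qquad\|\Phi(\mathbf y)-\mathbf y\|\le C\sqrt{E(\mathbf y)}.$$

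While the sequence stays in this ball, we thus have

$$\sqrt{E(\mathbf y^{j+1})}\le(1-c)\sqrt{E(\mathbf y^j)}+C\|\mathbf d^j\|.$$

Since $E(\mathbf y^1)=0$, summation yields $\sum_j\sqrt{E(\mathbf y^j)}\le C\sum_j\|\mathbf d^j\|$. Hence $\sum_j\|\mathbf y^{j+1}-\mathbf y^j\|\le C\sum_j\|\mathbf d^j\|$. If the last sum is small enough, the sequence cannot leave the ball, and the result follows. □
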